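# On Unlimited Sampling at a Fixed Bit Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlimited sampling recovers a bandlimited signal from samples folded modulo $2\lambda$. With exact samples, the required rate does not depend on the dynamic range $D$, the ratio of the amplitude bound to $\lambda$. With a fixed bit depth or a fixed noise level, the known guarantees that use no side information require an oversampling factor that is a power of $D$.

In this paper, we ask how far this requirement can be lowered for uniform sampling, worst-case signals and noise, and decoders that read finitely many samples. The power law is unavoidable for methods that apply an integer filter and fold again, as the higher-order difference algorithm does. Other decoders can beat it. For any fixed noise level below $\lambda/4$, which covers three or more bits, we give a decoder that runs in time polynomial in $D$ and needs an oversampling factor of only
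$$\exp\big(O\big((\log D)^{2/3}(\log\log D)^{1/3}\big)\big).$$
Below $\lambda/2$ a factor $D^{o(1)}$ suffices, and from $\lambda/2$ on no rate does.

We also prove that at every fixed positive noise level, however small, such decoders need a factor of at least $(2e^{\gamma}-o(1))\log D$, where $\gamma$ is the Euler–Mascheroni constant. In the limit of large $D$, each unit of oversampling therefore buys at most $0.41$ bits of dynamic range, whatever the bit depth. Given a patch of unfolded samples, the gain is at least proportional to the bit depth. A gap between our upper and lower bounds remains.

**Index Terms:** Analog-to-digital conversion, bandlimited functions, geometry of numbers, modulo sampling, quantization.

## I. Introduction

Folding a signal before digitizing it trades one loss of information for another. Nothing is clipped, but the number of folds is discarded and must be inferred from redundant samples. Bhandari, Krahmer and Raskar [1] showed that this is possible at a rate set by the bandwidth alone. Their algorithm needs no reset counts and no stretch of unfolded samples. Our subject is the price of these properties when the converter has finite precision.

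### A. Unlimited Sampling and the Noise Bottleneck

Let $g$ have bandwidth $\Omega$ and amplitude at most $\beta$. It is folded into $[-\lambda,\lambda)$, sampled with period $T$, and perturbed by noise of size at most $\nu\lambda$. We write
$$R=\frac{\pi}{\Omega T},\qquad D=\frac{\beta}{\lambda}$$
for the oversampling factor and the dynamic range. Rounding to $B$ bits corresponds to $\nu=2^{-B}$.

Theorem 3 of [1] guarantees recovery when $\nu\le\frac14(2D)^{-1/\alpha}$ and $R\ge 2^{\alpha}\pi e$, with $\alpha\in\mathbb N$. For a fixed $B\ge3$, this asks for $R$ of order $D^{1/(B-2)}$. Yan et al. [2] improved the order to $D^{1/(B-1)}$.

The reason for the power law is simple. A difference of order $n$ shrinks the signal by $(\pi/R)^n$, but it multiplies the noise by $2^n$. The bit depth thus limits the order, and the order fixes the exponent.

### B. A Solution via Recurrence

Filters with real taps can have arbitrarily high order and almost no noise gain. They do not commute with folding, so they can only continue an unfolding that has already begun. We start them from a list of guesses. The difficulty is to prove that a wrong guess cannot produce a second explanation of the data.

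Two explanations differ by a smooth sequence that stays near the integers. By the pigeonhole principle, its first $n$ differences nearly repeat modulo one after a lag $\tau\le\exp(O(n^2\log n))$. A real filter turns this approximate repetition into exact periodicity of the nearby integers. If $\tau$ is much shorter than the Nyquist interval, those integers must be constant.

### C. Contributions and Overview of Results

Let $R^*(D,\nu)$ be the infimum of the oversampling factors at which every admissible signal can be unfolded from a finite window of samples, without side information. Definition 1 makes this precise. Our contributions are as follows.

**C1)** We establish limits on unfolding at a fixed noise level.

- Every finite-window decoder needs $R\ge(2e^\gamma-o(1))\log D$. The constant does not improve as the noise decreases.
- Every method based on an integer filter followed by folding needs $R\ge2\nu D^{\nu}$.

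**C2)** We give an algorithm that goes below every power of $D$ whenever $\nu<1/2$. For $\nu<1/4$, which contains the whole noise range of [1, Theorem 3], the bound is explicit.

The main results are summarized below.

**Theorem (Unlimited Sampling at a Fixed Noise Level).** *Fix $\nu>0$ and let $D\to\infty$. If $\nu<1/4$, then*
$$(2e^{\gamma}-o(1))\log D\ \le\ R^*(D,\nu)\ \le\ \exp\!\big(C_\nu(\log D)^{2/3}(\log\log D)^{1/3}\big).$$
*If $1/4\le\nu<1/2$, the same lower bound holds and $R^*(D,\nu)=D^{o(1)}$. If $\nu\ge1/2$, then $R^*(D,\nu)=\infty$.*

The finite window is essential. With a patch of unfolded samples, a factor $O(1+\log D/B)$ suffices for $B\ge3$ (Proposition 5). The same holds for finite-energy signals observed over the infinite past. Dispensing with such information therefore costs a factor that grows without bound with $B$.

### D. Related Problems in Other Fields and Recent Work

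- **Prediction-Based Recovery.** Ordentlich et al. [3] obtain exponential accuracy from oversampled modulo converters under a stochastic noise model. Their predictor must be initialized. Romanov and Ordentlich [4] treat exact samples and initialize from the decay of the signal. We also use prediction, but with adversarial noise and no initialization.

- **Stability and Identifiability.** Romero and Shafkulovska [5] show that unfolding is unstable without an a priori bound and stable under an energy bound. They view stability as a shortest-vector problem. Zhang et al. [6] characterize identifiability of periodic signals from exact modulo samples. Our lower bound also uses lattices and periodic signals, in the regime where the noise is fixed and the rate grows.

- **Sigma-Delta Modulation.** The filter in Lemma 1 is Güntürk's [7], who designed it for exponentially accurate one-bit quantization. We include a proof of the estimates we need.

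- **Power Series and Fractional Parts.** Deducing periodicity from a repeated block goes back to Szegő's theorem on power series with finitely many distinct coefficients [8]. The exponents $2/3$ and $1/3$ are familiar from the Vinogradov–Korobov zero-free region [9, Ch. 8], which rests on equidistribution of rapidly growing smooth functions. Theorem 2 uses no exponential sums. It needs only to rule out confinement to a short arc.

### E. Organization of this Paper

Section II sets up the model. Section III proves the lower bounds. Section IV presents the algorithm and its guarantees. Section V compares the bounds, and Section VI lists open problems.

### F. Notation

Logarithms are natural. The shift is $(Ss)[k]=s[k+1]$, and $\Delta=S-1$. We write $\operatorname{osc}s=\max s-\min s$ and $\operatorname{round}(x)=\lfloor x+\frac12\rfloor$. Inequalities between sequences hold at every index where both sides are defined. The integer-valued polynomials of degree less than $n$ are the sums $\sum_{j<n}a_j\binom xj$ with $a_j\in\mathbb Z$.

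## II. Noisy Modulo Samples

### A. Mathematical Model

We choose units in which $2\lambda=1$ and $T=1$, so that folding is the map $\mathscr M(x)=x-\operatorname{round}(x)$. A pair $(g,\eta)$ is *admissible* if $g$ is a real function with spectrum in $[-\pi/R,\pi/R]$, and
$$\|g\|_\infty\le D/2,\qquad \|\eta\|_\infty\le\nu/2 .$$
We do not require finite energy. With $g[k]=g(k)$, the data are
$$y[k]=\mathscr M(g[k])+\eta[k]=g[k]-m[k]+\eta[k],\qquad m[k]=\operatorname{round}(g[k]).$$
Bernstein's inequality gives
$$|\Delta^ng|\le(\pi/R)^n\,\|g\|_\infty. \tag{1}$$

**Definition 1.** The factor $R$ is *sufficient* for $(D,\nu)$ if there is a finite $N$ such that $y[-N],\dots,y[N]$ determine $m[1]-m[0]$ for all admissible pairs. The infimum of the sufficient factors is $R^*(D,\nu)$.

Sliding the window recovers $g[k]+\eta[k]$ up to one additive integer, which is the conclusion of [1, Theorem 3]. The algorithm of [1] is a finite-window decoder in this sense. If $R$ is sufficient, so is every larger factor.

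### B. The Structure of Ambiguities

Fix an order $n\ge2$, a tolerance $\mu>0$ and a window $\{0,\dots,N\}$. An integer sequence $\hat m$ *explains* $y$ if some real sequence $s$ on the window satisfies
$$\operatorname{osc}s\le D,\qquad|\Delta^ns|\le\mu/2,\qquad|y+\hat m-s|\le\nu/2. \tag{2}$$
For a given $\hat m$, this is a linear feasibility problem.

**Proposition 1.** *Suppose that $D(\pi/R)^n\le\mu$. Then $m$ and its integer translates explain $y$. If $\hat m$ also explains $y$, then for $c=\hat m-m$ there is a real sequence $h$ with*
$$\operatorname{osc}h\le2D,\qquad|\Delta^nh|\le\mu,\qquad|c-h|\le\nu. \tag{3}$$

*Proof.* By (1), the samples of $g$ serve as $s$ for $m$, and (2) is invariant under adding an integer to both $\hat m$ and $s$. For the second claim, subtract the two sequences $s$. ∎

## III. On Identifiability at a Fixed Noise Level

### A. A Lower Bound that Does Not Improve with the Bit Depth

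Counting bits suggests that $R$ should be about $\log_2D/B$. We show that for large $D$ the factor $1/B$ cannot be gained.

The reason is that a sinusoid whose period has many small prime factors satisfies many short integer relations. Its samples lie in a rational subspace of small relative dimension, and precision must be paid for only in those dimensions.

We use Vaaler's theorem [10]: every $k$-dimensional linear subspace of $\mathbb R^L$ meets $[-\frac12,\frac12]^L$ in a set of $k$-volume at least one.

**Theorem 1 (Necessary Oversampling).** *For every fixed $0<\nu<1/2$,*
$$\liminf_{D\to\infty}\frac{R^*(D,\nu)}{\log D}\ge2e^{\gamma}=3.56\ldots$$
*This remains true if the signals have finite energy. For $\nu=2^{-B}$, it also remains true if the only noise is $B$-bit rounding.*

*Proof.* Put $\delta=\nu/4$. Fix $z\ge5$, let $P$ be the product of the primes $p\le z$, and let $\varphi$ be Euler's totient. Define
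$$\Gamma=\prod_{p\le z}p^{\frac1{2(p-1)}},\qquad \vartheta(z)=\frac{\varphi(P)}P\log\frac\Gamma\delta .$$
Mertens' estimates [9, Ch. 2] give $\varphi(P)/P\sim e^{-\gamma}/\log z$ and $\log\Gamma=\frac12\log z+O(1)$. Hence
$$\vartheta(z)\to e^{-\gamma}/2\qquad(z\to\infty), \tag{4}$$
whatever the value of $\delta$. We show that $R$ is insufficient whenever $D\ge4$ and
$$\log(D/4)\ge(R+P/2)\,\vartheta(z). \tag{5}$$
Letting first $D$ and then $z$ tend to infinity will prove the theorem.

*The lattice.* Choose a multiple $L$ of $P$ with $2R<L\le2R+P$. Let $V$ be the space of real functions on $\mathbb Z/L$ such that
$$\sum_{j=0}^{p-1}v[k+jL/p]=0\qquad\text{for all }k\text{ and all primes }p\le z.$$
Each coset of the subgroup of order $P$ is a copy of $\prod_{p\le z}\mathbb Z/p$. On one coset, $V$ is the tensor product of the zero-sum subspaces of the spaces $\mathbb R^p$.

The zero-sum integer vectors in $\mathbb R^p$ form a lattice of rank $p-1$ and Gram determinant $p$. The tensor product of these lattices has rank $\varphi(P)$ and Gram determinant $\prod_p p^{\varphi(P)/(p-1)}$. Taking the orthogonal sum over the $L/P$ cosets gives a lattice $\Lambda\subset\mathbb Z^L$ that spans $V$, with
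$$r:=\dim V=L\varphi(P)/P,\qquad \operatorname{covol}\Lambda=\Gamma^r .$$

*The convex body.* The sequences $\cos(2\pi k/L)$ and $\sin(2\pi k/L)$ lie in $V$. They are orthogonal and have norm $\sqrt{L/2}$. Let $\Pi$ be their span. Let $\mathcal K$ consist of the sums $h+v$, where $h\in\Pi$ is a sinusoid of amplitude at most $D/4$, and $v\in V\cap\Pi^\perp$ satisfies $|v|\le\delta$. By Vaaler's theorem and (5),
$$\operatorname{vol}\mathcal K\ \ge\ \frac{\pi L}2\Big(\frac D4\Big)^2(2\delta)^{r-2}\ >\ \Big(\frac D4\Big)^2(2\delta)^r\ \ge\ 2^r\Gamma^r .$$
Minkowski's convex body theorem gives a nonzero $c=h+v\in\Lambda\cap\mathcal K$. Its mean is zero, so it is not constant. After a translation, $c[1]\ne c[0]$.

*The two signals.* Regard $h$ as a sinusoid on $\mathbb R$, of frequency $2\pi/L<\pi/R$. Let $a=0$, or let $a$ be the center of a quantizer cell in the case of rounding. The signals $a$ and $a+h$ are both admissible, and their folded samples are within $\delta$ of $a$. Both can therefore produce the data $y\equiv a$. Their fold counts are $0$ and $c$, so $m[1]-m[0]$ is not determined.

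For finite energy, multiply both signals by $\operatorname{sinc}(t/t_0)$ with $t_0$ large. Since $2\pi/L<\pi/R$ and $\delta<\nu/2$, the conclusions persist on any given finite window. ∎

### B. The Largest Tolerable Noise

**Proposition 2.** *If $\nu\ge1/2$ and $D>1$, no oversampling factor is sufficient.*

*Proof.* Take an admissible signal that crosses the level $1/2$ between the times $0$ and $1$, with $m[1]\ne m[0]$. Noise of size at most $1/4$ can move each folded sample to $1/4$ or $-1/4$. The zero signal can produce the same data. ∎

### C. The Limits of Filtering and Folding

Every finite filter $u$ with integer taps satisfies $\mathscr M(u*y)=\mathscr M(u*(g+\eta))$. Difference-based methods use this identity to read off $u*(g+\eta)$, which requires that quantity to be at most $1/2$ in size. No choice of taps avoids a power law.

**Proposition 3.** *Let $D>1$. If a nonzero finite integer filter $u$ satisfies $|u*(g+\eta)|\le1/2$ for all admissible pairs, then $R\ge2\nu D^\nu$.*

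*Proof.* Taking $g=0$ and the worst noise shows that $\|u\|_1\le1/\nu$. So one output of the filter reads $s\le1/\nu$ positions $k_1,\dots,k_s$. A constant signal shows that $s\ge2$. Put
$$g(t)=\frac D2\prod_{i=2}^s\sin\big(\omega_i(t-k_i)\big),\qquad \omega_i=\min\Big(\frac{\pi}{R(s-1)},\frac{\pi}{2|k_1-k_i|}\Big).$$
This signal is admissible and vanishes at $k_2,\dots,k_s$. At $k_1$, each factor has size at least $\min\big(1,\frac2{R(s-1)}\big)$. The tap at $k_1$ is a nonzero integer, so $|g(k_1)|\le1/2$. Since $D>1$, it follows that
$$R\ge\frac{2D^{1/(s-1)}}{s-1}\ge2\nu D^\nu .\qquad∎$$

## IV. Recovery Conditions and a Reconstruction Algorithm

### A. Overview of the Recovery Scheme

The algorithm guesses the first $n$ differences of $g$ at time zero, modulo one. A correct guess unfolds a short initial stretch, up to an unknown integer-valued polynomial. Prediction extends this to the whole window. The polynomial is then removed using the amplitude bound, as the constants of summation are removed in [1]. Finally, the candidate is tested against (2).

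Throughout this section, $D\ge1$ and $0<\nu<1/2$. Fix an integer $\sigma\ge1$ and a rational $0<\kappa\le1/8$, depending only on $\nu$, such that
$$\nu(1+e^{5/\sigma})+4\kappa<1. \tag{6}$$
When $\nu<1/4$, choose them to satisfy the stronger condition
$$2\nu(1+e^{5/\sigma})+4\kappa<1. \tag{7}$$
For $n\ge2$, set
$$w=\sigma n^2,\qquad K=\lceil w^n/\kappa\rceil,\qquad Q=K^n,\qquad J=2^{n+4}\lceil D\rceil .$$
We always take $\mu\le\kappa Q^{-n}$. In particular, $w^n\mu\le\kappa$.

### B. Towards a Recovery Guarantee

#### 1) Extrapolation with Small Noise Gain

For $0\le j<n$, let
$$x_j=1+\sigma j^2,\qquad d_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j},\qquad(\mathsf Es)[k]=\sum_{j<n}d_j\,s[k-x_j].$$
Thus $\mathsf E$ is Lagrange extrapolation from $n$ of the previous $w$ samples.

**Lemma 1 (Güntürk's filter [7]).** *For all integers $\sigma\ge1$ and $n\ge2$,*
$$\sum_j|d_j|\le e^{5/\sigma},\qquad |s-\mathsf Es|\le(2\sigma n)^n\sup|\Delta^ns|\le w^n\sup|\Delta^ns| .$$

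*Proof.* Let $G=\prod_{i\ge1}(1+1/(\sigma i^2))\le e^{\pi^2/(6\sigma)}$. Then $|d_0|\le G$. For $j\ge1$,
$$|d_j|\le\frac G{\sigma j^2}\prod_{\substack{1\le i<n\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac G{\sigma j^2}\cdot\frac{2\,(n-1)!^2}{(n-1-j)!\,(n-1+j)!}\le\frac{2G}{\sigma j^2}.$$
Summing gives $G(1+\pi^2/(3\sigma))\le e^{5/\sigma}$.

The extrapolation error is $\prod_jx_j$ times a divided difference of order $n$ on integer nodes. Inserting a node between the outermost ones writes a divided difference as a convex combination of two with shorter span. By repetition, ours is a convex combination of values of $\Delta^ns/n!$. Finally, $x_j\le2\sigma j^2$ for $j\ge1$, so $\prod_jx_j/n!\le(2\sigma n)^n$. ∎

#### 2) Starting the Recursion and Removing the Polynomial

Newton's formula with remainder gives, for integers $x\ge0$,
$$\Big|s[x]-\sum_{j<n}\binom xj\Delta^js[0]\Big|\le\binom xn\sup|\Delta^ns|. \tag{8}$$

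**Lemma 2.** *If $|\Delta^js[0]-p_j|\le1/K$ for all $j<n$, then for $0\le x\le w$,*
$$\Big|s[x]-\sum_{j<n}p_j\binom xj\Big|\le\kappa+w^n\sup|\Delta^ns| .$$

*Proof.* Use (8), together with $\sum_{j<n}\binom xj\le w^n$ and $\binom xn\le w^n$. ∎

**Lemma 3.** *Let $q$ be an integer-valued polynomial of degree less than $n$, and let $|f[x]|\le2D+1$ for $0\le x\le nJ$. Then $q-q(0)$ can be computed from $f+q$. In particular, if $q$ itself obeys this bound, it is constant.*

*Proof.* Write $q=\sum_j a_j\binom xj$ and proceed from $j=n-1$ down to $j=1$. Once the terms of degree above $j$ have been subtracted, applying $(S^J-1)^j$ at zero gives $a_jJ^j$ plus an error of size at most $2^j(2D+1)<J^j/2$. Rounding determines $a_j$. For the last assertion, take $f=-q$, so that the procedure is applied to the zero sequence. ∎

---

**Algorithm 1: Recovery at a Fixed Noise Level**

**Data:** $y[0],\dots,y[N]$ with $N\ge\max(w,nJ)$, and the parameters $D,\nu,n,\mu$.

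For each of the $Q$ vectors $\phi\in\{0,\frac1K,\dots,\frac{K-1}K\}^n$:

1. For $0\le x<w$, set $\tilde m[x]=\operatorname{round}\big(\sum_{j<n}\phi_j\binom xj-y[x]\big)$.
2. For $w\le x\le N$, set $\tilde m[x]=\operatorname{round}\big((\mathsf E(y+\tilde m))[x]-y[x]\big)$.
3. Apply the procedure of Lemma 3 to $\tilde m$ and subtract the polynomial it returns. Call the result $\hat m$.
4. If (2) is feasible for $\hat m$, stop.

**Result:** $y[k]+\hat m[k]$ for $N/3\le k\le2N/3$.

---

**Proposition 4.** *If $D(\pi/R)^n\le\mu$, then Algorithm 1 stops, and the final $\hat m$ explains $y$.*

*Proof.* It suffices to find one guess that passes Step 4. Choose $\phi$ and integers $a_j$ with $|\Delta^jg[0]-a_j-\phi_j|\le1/K$, and put $q=\sum_{j<n}a_j\binom xj$. Note that $y+m-q=g-q+\eta$.

By Lemma 2, the number rounded in Step 1 differs from $m[x]-q(x)$ by at most $2\kappa+\nu/2<1/2$. Suppose that $\tilde m=m-q$ before time $x\ge w$. By Lemma 1 and (6), the number rounded in Step 2 differs from $m[x]-q(x)$ by at most
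$$\frac\nu2(1+e^{5/\sigma})+\frac\kappa2<\frac12 .$$
Hence $\tilde m=m-q$ throughout the window. Since $|m-m[0]|\le D+1$, Lemma 3 shows that Step 3 returns $m-q(0)$. This explains $y$ by Proposition 1. ∎

#### 3) Uniqueness by Recurrence

It remains to show that no wrong explanation passes the test.

**Lemma 4.** *Let $\nu<1/4$ and $N=3QJ$. If an integer sequence $c$ and a real sequence $h$ satisfy (3), then $c$ is constant on $\{Q,\dots,N\}$.*

*Proof.* We proceed in three steps.

*Step 1: An approximate repetition.* Divide $[0,1)^n$ into $Q=K^n$ cubes of side $1/K$. Among the $Q+1$ points
$$\big(\Delta^jh[t]\bmod1\big)_{j<n},\qquad 0\le t\le Q,$$
two lie in the same cube. Call their times $t$ and $t+\tau$, where $\tau\ge1$ and $t+\tau\le Q$.

The first $n$ differences at zero of $h[t+\tau+x]-h[t+x]$ are within $1/K$ of integers. By Lemma 2, there is an integer-valued polynomial $q$ of degree less than $n$ such that
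$$r[x]=h[t+\tau+x]-h[t+x]-q(x)$$
satisfies $|r[x]|\le3\kappa$ for $0\le x\le w$. Moreover, $|\Delta^nr|\le2\mu$ wherever it is defined.

*Step 2: The repetition is exact and persists.* Define the integer sequence
$$a[x]=c[t+\tau+x]-c[t+x]-q(x),\qquad0\le x\le N-t-\tau .$$
By (3), $|a-r|\le2\nu$. For $x<w$, we have $|a[x]|\le2\nu+3\kappa<1$, so $a[x]=0$.

Suppose that $a$ vanishes before time $x\ge w$. Then $|r|\le2\nu$ before time $x$, and Lemma 1 gives $|r[x]|\le2\nu e^{5/\sigma}+2\kappa$. By (7),
$$|a[x]|\le2\nu(1+e^{5/\sigma})+2\kappa<1 .$$
Thus $a\equiv0$ by induction.

Since $\operatorname{osc}c\le2D+1$, we obtain $|q|\le2D+1$ on $\{0,\dots,nJ\}$. By Lemma 3, $q$ is a constant integer. Then $c[t+J\tau]-c[t]=Jq$ and $J>2D+1$, so $q=0$. Hence $c$ has period $\tau$ on $\{t,\dots,N\}$.

*Step 3: A short period forces a constant.* Introduce the averages
$$A=\frac1\tau\sum_{i<\tau}S^i,\qquad H=\frac1J\sum_{i<J}S^{i\tau}.$$
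The operator $1-A$ is $\Delta$ times a filter of $\ell^1$ norm at most $\tau$. Therefore
$$|(1-A)^nh|\le\tau^n\mu\le\kappa .$$
Write $1=(1-A)^n+AF$, where $F$ is a polynomial in $A$ with $\ell^1$ norm at most $2^n$. Telescoping gives $H\Delta A=(S^{J\tau}-1)/(J\tau)$. Consequently,
$$|H\Delta h|\le2\kappa+\frac{2^n\cdot2D}{J\tau}\le\frac38 .$$
We apply this at $t\le k<t+\tau$, where all indices involved are at most $Q(J+n+2)\le N$. Periodicity gives $\Delta c[k]=(H\Delta c)[k]$, so
$$|\Delta c[k]|\le\tfrac38+2\nu<1 .$$
The integer $\Delta c[k]$ thus vanishes over a full period, and $c$ is constant from time $t\le Q$ on. ∎

**Theorem 2 (Subpolynomial Oversampling).** *Let $0<\nu<1/4$. There is a constant $C_\nu$ such that for every $D\ge1$ and every $n\ge2$, the condition*
$$R\ge\exp(C_\nu n^2\log n)\,D^{1/n} \tag{9}$$
*is sufficient. With $\mu=\kappa Q^{-n}$ and $N=3QJ$, Algorithm 1 returns $g[k]+\eta[k]$ up to one additive integer. In particular, for $D\ge16$ and a suitable $C'_\nu$,*
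$$R\ge\exp\!\big(C'_\nu(\log D)^{2/3}(\log\log D)^{1/3}\big)$$
*is sufficient. The window then has length $D^{1+o(1)}$, and for rational inputs the running time is polynomial in $D$ and their bit length.*

*Proof.* We have $\log Q=O_\nu(n^2\log n)$. For large enough $C_\nu$, condition (9) implies $R\ge\pi Q(D/\kappa)^{1/n}$, which is $D(\pi/R)^n\le\mu$. By Proposition 4, the algorithm finds an explanation $\hat m$. By Proposition 1 and Lemma 4, $\hat m-m$ is constant from time $Q\le N/3$ on.

For the second assertion, take $n=\lceil(\log D/\log\log D)^{1/3}\rceil$. Then $Q$ and $2^n$ are $D^{o(1)}$. Each of the $Q$ guesses requires one pass through the window and one linear program with $O(N)$ variables and constraints. ∎

In [1] and [2], the exponent $1/n$ is available only when $2^n\nu<1$. Condition (9) makes every order available at the same noise level.

#### 4) Recovery Conditions up to the Noise Threshold

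Step 2 of Lemma 4 doubles the noise, which accounts for the restriction $\nu<1/4$. Weyl's method reaches the threshold of Proposition 2, although we obtain no explicit dependence on $n$ from it.

**Theorem 3.** *For every $0<\nu<1/2$ and $n\ge2$, there is a constant $C_{\nu,n}$ such that $R\ge C_{\nu,n}D^{1/n}$ is sufficient for all $D\ge1$. Algorithm 1 succeeds with a window of length $O_{\nu,n}(D)$.*

*Proof.* Put $\varrho=(1/2-\nu)/2$. We first record a consequence of Weyl's inequality.

*Claim.* For each $j\ge1$ and each sufficiently small $\alpha>0$, there is an integer $\ell$ with the following property. Every real polynomial $p$ of degree $j$ with $\alpha/2\le|\Delta^jp|\le\alpha$ comes within $\varrho$ of $\mathbb Z+\frac12$ at some integer in $[0,\ell]$.

For $j=1$, take $\alpha\le\varrho$ and $\ell=\lceil2/\alpha\rceil$. For $j\ge2$, take $\ell=\lceil1/\alpha\rceil$. Weyl's inequality [11, Lemma 2.4] states that if a polynomial $f$ of degree $j$ has leading coefficient within $b^{-2}$ of a reduced fraction with denominator $b$, then
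$$\Big|\sum_{x=1}^{\ell}e^{2\pi if(x)}\Big|\ll_{j,\epsilon}\ell^{1+\epsilon}\big(b^{-1}+\ell^{-1}+b\ell^{-j}\big)^{2^{1-j}} .$$
For each fixed integer $l\ne0$, this applies to $f=lp$ with a fraction $\pm1/b$, where $b\asymp\ell$. The sum is $o(\ell)$ as $\alpha\to0$, uniformly in $p$. The claim follows from Weyl's criterion.

Choose pairs $(\alpha_j,\ell_j)$ from the claim successively, for $1\le j\le n$, with
$$\alpha_1\le\varrho,\qquad\alpha_{j+1}\le\min\big(\alpha_j/4,\ \varrho/(2\ell_j^{\,j+1})\big).$$
Set $\mu=\min(\alpha_n,\kappa Q^{-n})$, $N_n=N-n$ and $N_j=N_{j+1}-\ell_j$. Take $N=O_{\nu,n}(D)$ large enough for Algorithm 1, with $N_1\ge2N/3$ and $N_j\ge2^jD/\alpha_j$ for all $j$.

Let $c$ and $h$ satisfy (3). We show by downward induction that $|\Delta^jh|\le\alpha_j$ on $\{0,\dots,N_j\}$. This holds for $j=n$. Assume it for $j+1$.

Suppose that $|\Delta^jh[t]|\in[\alpha_j/2,\alpha_j]$ for some $t\le N_j$. By (8) at order $j+1$, the Newton polynomial of degree $j$ approximates $h[t+x]$ within $\varrho/2$ for $0\le x\le\ell_j$. The claim then gives a value of $h$ at distance at least $1/2-3\varrho/2>\nu$ from $\mathbb Z$, contradicting (3).

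Consecutive values of $\Delta^jh$ differ by at most $\alpha_j/4$. So on $\{0,\dots,N_j\}$, either they all have size below $\alpha_j/2$, or they all have size above $\alpha_j$ and a common sign. The second case is impossible, because $\operatorname{osc}\Delta^{j-1}h\le2^jD\le\alpha_jN_j$. This completes the induction.

At $j=1$, we obtain $|\Delta c|\le\varrho+2\nu<1$, so $c$ is constant on $\{0,\dots,N_1\}$. Propositions 1 and 4 finish the proof, with $C_{\nu,n}=\pi\mu^{-1/n}$. ∎

### C. Recovery with Side Information

To interpret Theorem 1, we record what the prediction approach of [3], [4] gives when it is combined with Lemma 1.

**Proposition 5.** *Let $0<\nu\le1/6$ and $D\ge2$. There is an absolute constant $C$ such that, if*
$$R\ge C\Big(1+\frac{\log D}{\log(1/\nu)}\Big),$$
*then $y$ and a sufficiently long finite block of values of $m$ determine all later values of $m$.*

*Proof.* Apply Lemma 1 with $\sigma=8$ and $n=\lfloor R/(16\pi e)\rfloor\ge2$. The filter $1-\mathsf E$ has $\ell^1$ norm below $3$. It preserves the bandwidth and, by (1), contracts the supremum norm of the signal by $(16n\pi/R)^n\le e^{-n}$.

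Let $b=\lfloor\log_3(1/(2\nu))\rfloor\ge1$. For large enough $C$ we have $e^{nb}>2D$, and therefore
$$|(1-\mathsf E)^b(y+m)|\le\tfrac12De^{-nb}+\tfrac12\,3^b\nu<\tfrac12 .$$
This filter is causal with leading tap one, so each $m[k]$ follows from its predecessors by rounding. ∎

For a finite-energy signal, $m$ vanishes in the remote past. The infinite record therefore determines $m$ at this rate. Theorem 1 shows that, for large $B$ and then large $D$, no window fixed in advance can do the same.

## V. Comparison of the Bounds

The table lists the conditions on $R$ for a fixed bit depth $B$ as $D\to\infty$.

| Decoder | Bit depth | Condition on $R$ |
|---|---|---|
| Differences [1] | $B\ge3$ | $O(D^{1/(B-2)})$ suffices |
| Differences [2] | $B\ge2$ | $O(D^{1/(B-1)})$ suffices |
| Any integer filter, then folding | $B\ge2$ | $2^{1-B}D^{2^{-B}}$ is necessary |
| Algorithm 1 | $B\ge2$ | $D^{o(1)}$ suffices |
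| Algorithm 1 | $B\ge3$ | $\exp(O((\log D)^{2/3}(\log\log D)^{1/3}))$ suffices |
| Any finite-window decoder | $B\ge2$ | $(2e^\gamma-o(1))\log D$ is necessary |
| Prediction from an unfolded patch | $B\ge3$ | $O(1+\log D/B)$ suffices |

We report no numerical experiments. The constants in (9) are large and the limit (4) is approached slowly. These results concern the growth of the required rate, and we claim no advantage over [2] at the dynamic ranges of present hardware.

## VI. Conclusion

### A. Summary of Results

At a fixed noise level, the polynomial oversampling in the unlimited sampling theorem is forced by the use of integer filters. The same samples can be unfolded from a finite window at subpolynomial oversampling exactly when the noise is below $\lambda/2$ (Theorems 2 and 3, Proposition 2). The rate cannot be made independent of the dynamic range. For finite-window decoders it is at least $(2e^\gamma-o(1))\log D$, however fine the fixed quantizer (Theorem 1).

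### B. Future Directions

- **The True Growth Rate.** We have not closed the gap between Theorems 1 and 2, and we do not know whether $R^*(D,\nu)=O_\nu(\log D)$. A test case is to decide how large a nonconstant integer sequence of period $L$ must be if it stays within $\nu$ of a sinusoid of frequency $2\pi/L$.

- **Two-Bit Converters.** It would be useful to extend the explicit bound of Theorem 2 to $1/4\le\nu<1/2$.

- **Practical Acquisition.** Algorithm 1 enumerates its starting states. A faster search, with smaller constants, could make high-order prediction without initialization useful at moderate dynamic ranges.
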